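\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\bf R}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Lower bounds for BFGS updating on the unit ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Lewis conjectured that BFGS updating, repeated without a line search at the minimizer of the Euclidean norm on $\R^n$, drives the trial step to zero. They observed iteration counts growing roughly like $n^{1/\sqrt2}$. We prove that, from every start outside a null set, the step converges R-linearly with a factor between $4^{-1/(n+1)}$ and $2^{-1/(2n)}$. For Wishart or uniformly random initial matrices, reducing the step permanently by a factor $\epsilon\le 2^{-24}$ takes $\Theta(n\log(1/\epsilon))$ iterations, with probability tending to one as $n$ grows. In the uniform case, even a momentary reduction takes at least $n$ iterations, for a tolerance of size $n^{-o(1)}$. We also construct well-conditioned self-similar runs in every dimension, and find their exact limiting rate.
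\end{abstract}

\section{Introduction}
The BFGS method works well on many nonsmooth functions, and one would like to know how much of the credit belongs to the matrix update itself. To find out, Guo and Lewis \cite{GL} discard the line search, freeze the iterate, and apply the update repeatedly. Their most symmetric test case is the Euclidean norm at zero, where the subdifferential is the unit ball. From a unit vector $g\in\R^n$ and a symmetric positive-definite matrix $H$, one iteration computes
\begin{equation}\label{original}
s=-Hg,\qquad g_+=\frac{s}{\|s\|},\qquad y=g_+-g,
\end{equation}
and then
\begin{equation}\label{bfgs}
V=I-\frac{sy^T}{s^Ty},\qquad H_+=VHV^T+\frac{ss^T}{s^Ty}.
\end{equation}
We index iterations by $k=0,1,2,\ldots$, and call the pair $(H_0,g_0)$ the {\em start}.

Guo and Lewis prove that each iteration at least halves $\det H$ and does not increase the largest eigenvalue $\lmax(H)$. They conjecture that $s_k\to0$ \cite[Conjecture 7.3 and Theorem 7.4]{GL}. Their experiments suggest much more: the convergence looks linear, and the mean number of iterations needed to reduce $\|s\|$ by a factor $10^{-8}$ from a random start grows roughly like $n^{1/\sqrt2}$. If this trend persisted, the update would shrink the step in high dimensions long before it could explore all $n$ directions. We therefore ask two questions.
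\begin{itemize}
\item How fast can the step converge, from a typical start?
\item Can the number of iterations really grow sublinearly with the dimension?
\end{itemize}

Special starts are fast. If $g_0$ is an eigenvector of $H_0$, then the step halves at every iteration. What matters in general is the {\em grade} $m$ of the start, meaning the dimension of the span of the vectors $H_0^jg_0$ for $j\ge0$. We prove that every start satisfies
\[
4^{-1/(m+1)}~\le~\limsup_{k\to\infty}\|s_k\|^{1/k}~\le~2^{-1/(2m)}
\]
(Corollary \ref{rate}). Thus the conjecture holds, with a linear rate. However, almost every start has grade $n$, and then each digit of accuracy costs order $n$ iterations in the long run.

The underlying estimates are nonasymptotic. Suppose $g_0$ is a random unit vector and, independently, $H_0$ is a square Wishart matrix or is uniformly distributed among the matrices $0\prec H\prec I$. With probability tending to one, for all tolerances $\epsilon\le2^{-24}$ (a range including $10^{-8}$), at least $\frac{1}{10}n\log_2\frac1\epsilon$ steps are longer than $\epsilon\|s_0\|$, and none is after iteration $3n\log_2\frac1\epsilon$ (Theorem \ref{random}).

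Step lengths are not monotone, so the {\em first} short step could come much earlier than the last long one. We address this in two ways. In every dimension we construct a start, with condition number at most $60$, whose step lengths form an exact geometric progression. Reducing them by a fixed factor $\epsilon$ takes $(1.19\ldots+o(1))\,n\ln\frac1\epsilon$ iterations as $n\to\infty$ (Section \ref{spirals}). Secondly, for the uniform model we show that, with probability tending to one, all of the first $n$ steps are longer than $2^{-O(\sqrt{\log n})}\|s_0\|$ (Theorem \ref{first-random}). For random starts and a {\em fixed} tolerance, we do not obtain a linear lower bound on the time of the first short step. We also note that \cite{GL} does not specify the distribution used in its experiments, and that our results assume exact arithmetic.

Earlier theory for the Euclidean norm concerns BFGS with a line search. Lewis and Overton \cite{LO} prove linear convergence in the plane for exact line searches, and report experiments in higher dimensions. Guo and Lewis \cite{GL2} deduce convergence in every dimension under the Armijo--Wolfe conditions from Powell's theorem \cite{Powell}, and Xie \cite{Xie} extends this conclusion to all norms. Chen \cite{Chen} obtains arbitrarily slow linear rates on specially designed functions on $\R^4$. These results involve moving iterates, and do not cover iteration (\ref{original}). Our basic lower bound also differs from a worst-case example, since it constrains every run.

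The proofs rest on one observation: in a suitable Lanczos basis, the update keeps the matrix tridiagonal and shrinks its top corner. Links between BFGS and Krylov methods are classical for quadratics \cite{Nazareth}. Here the link is with the unshifted QR algorithm \cite{Parlett}, whose interpretation as a Toda lattice \cite{Tomei} suggested several of our estimates.

\section{The BFGS update in a Lanczos basis}
The alternating signs in iteration (\ref{original}) are a distraction. Formula (\ref{bfgs}) is unchanged when $s$ and $y$ both change sign, so replacing $g_k$ by $(-1)^kg_k$ gives the following procedure, with the same matrices and step lengths.

\begin{alg}[BFGS for the unit ball, without signs]
{\rm Repeatedly set
\[
s=Hg,\qquad r=\|s\|,\qquad g_+=s/r,\qquad y=g_++g,
\]
compute $H_+$ from (\ref{bfgs}), and replace $(H,g)$ by $(H_+,g_+)$.}
\end{alg}

\noindent
We use this version from now on. Along with the step length $r$, we track the scalars
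\[
c=g^Tg_+\in(0,1],\qquad a=g^THg=cr,\qquad t=\frac{c}{1+c}\in\Big(0,\frac12\Big].
\]

Define the Krylov subspaces $\K_j(H,g)=\mbox{span}\{g,Hg,\ldots,H^{j-1}g\}$. By induction, the subspace $\K_n(H_0,g_0)$ contains every $g_k$ and is invariant under every $H_k$, and the restricted pairs obey the same algorithm. A start of grade $m$ therefore behaves exactly like a start of grade $m$ in $\R^m$. When $m=1$ we have $r_k=2^{-k}r_0$. Hence we lose nothing by assuming $n\ge2$ and concentrating on {\em full} pairs, those of grade $n$. A pair $(H,g)$ is full exactly when $H$ has simple eigenvalues and no eigenvector orthogonal to $g$.

In any orthonormal basis whose first vector is $g_+$, partition
\[
H=\begin{bmatrix}\alpha&b^T\\ b&E\end{bmatrix},\qquad\mbox{and set}\quad \sigma=\alpha-b^TE^{-1}b .
\]
Since $1/\sigma=g_+^TH^{-1}g_+$ and $H^{-1}g_+=g/r$, we have $\sigma=r/c$. The next calculation parallels one for $H^{-1}$ in \cite[Theorem 7.4]{GL}.

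\begin{lem}\label{block}
In this basis,
\[
H_+=\begin{bmatrix}a_+&tb^T\\ tb&E\end{bmatrix},\qquad
a_+~=~t^2\alpha+t(1-t)\sigma~=~t\sigma+t^2b^TE^{-1}b .
\]
Consequently $\det H_+=t\det H$, and
\begin{equation}\label{corner}
t^2\alpha\le a_+\le t\alpha,\qquad r\le(1+c)a_+\le 2c_+r_+ .
\end{equation}
\end{lem}

\pf
The matrix $V^T=I-yg_+^T/(1+c)$ fixes the vectors orthogonal to $g_+$, and maps $g_+$ to $tg_+-(1-t)g$. Furthermore $Hg=rg_+$ and $ss^T/s^Ty=(1-t)rg_+g_+^T$. This gives the blocks $E$ and $tb$. Using $(1-t)c=t$, the corner entry is
\[
t^2\alpha-2t(1-t)r+(1-t)^2cr+(1-t)r~=~t^2\alpha+(1-t)^2r~=~t^2\alpha+t(1-t)\sigma .
\]
Thus the Schur complement of $E$ in $H_+$ is $t\sigma=r/(1+c)$, and the remaining claims follow.
\finpf

We recall some standard facts \cite{Parlett}. The {\em Lanczos basis} of a full pair $(H,g)$ results from applying Gram--Schmidt to $g,Hg,\ldots,H^{n-1}g$. It is the unique orthonormal basis starting with $g$ in which $H$ is tridiagonal with positive off-diagonal entries $\beta_1,\ldots,\beta_{n-1}$. Define
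\[
\delta(H,g)=\prod_{j=1}^{n-1}\beta_j,\qquad
\Delta(H,g)=\big|\det[\,g~~Hg~\cdots~H^{n-1}g\,]\big|=\prod_{j=1}^{n-1}\beta_j^{\,n-j}.
\]
Let $z=z(H,g)$ denote the last Lanczos vector divided by $\delta(H,g)$. This vector is characterized by the equations
\begin{equation}\label{dual}
z^TH^jg=0\quad(0\le j\le n-2),\qquad z^TH^{n-1}g=1 .
\end{equation}
If $H$ has eigenvalues $\lambda_i$ with unit eigenvectors $v_i$, then (\ref{dual}) gives $z^T\prod_{l\ne i}(H-\lambda_lI)g=1$, or in other words
\begin{equation}\label{components}
(v_i^Tz)(v_i^Tg)\prod_{l\ne i}(\lambda_i-\lambda_l)=1 .
\end{equation}

\begin{lem}\label{lanczos}
If the pair $(H,g)$ is full, then the pairs $(H,g_+)$ and $(H_+,g_+)$ are full and share the same Lanczos basis. In that basis, $0\le H_+\le H$ entrywise. Furthermore,
\[
\Delta(H_+,g_+)=\frac{t^{n-1}\det H}{r^n}\,\Delta(H,g),\qquad z(H_+,g_+)=\frac rt\,H^{-1}z(H,g).
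\]
\end{lem}

\pf
Replacing $g$ by $g_+$ multiplies the matrix $[\,g~\cdots~H^{n-1}g\,]$ on the left by $H/r$. This preserves fullness, multiplies $\Delta$ by $r^{-n}\det H$, and, by (\ref{dual}), replaces $z$ by $rH^{-1}z$. Now apply Lemma \ref{block} in the Lanczos basis of $(H,g_+)$. The update multiplies the first off-diagonal entry by $t$, decreases the first diagonal entry, and changes nothing else. It therefore preserves the Lanczos basis, multiplies $\Delta$ by $t^{n-1}$, and divides $z$ by $t$.
\finpf

The entrywise inequality recovers the property $\lmax(H_+)\le\lmax(H)$. The lemma also shows $\K_j(H_+,g_+)=\K_j(H,g_+)\subset\K_{j+1}(H,g)$, whence
\begin{equation}\label{span}
g_k\in\K_{k+1}(H_0,g_0).
\end{equation}

\section{Determinants and a lower bound}
Scaling $H_0$ simply scales all the matrices and steps. We call a start {\em normalized} if it is full and $\lmax(H_0)=1$. In that case the quantities $r_k$, $a_k$ and $\Delta(H_k,g_k)$ never exceed one. Writing $\delta_0=\delta(H_0,g_0)$, we measure how far a normalized start is from degeneracy by
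\[
\eta~=~\big(a_0\min\{\delta_0,\det H_0\}\big)^{1/n}~\in~(0,1].
\]
For the random starts of Section \ref{random-starts}, this measure stays bounded away from zero as $n$ grows.

We first show that the factor $\frac12$ in the determinant bound of Guo and Lewis can never improve, on average, beyond $\frac14$.

\begin{prop}\label{det}
For a normalized start, the ratio $T_k=\det H_k/\det H_0=t_0\cdots t_{k-1}$ satisfies
\[
T_k~\ge~4^{-k}\frac{a_0}{r_k}~\ge~4^{-k}a_0 .
\]
\end{prop}

\pf
By (\ref{corner}), $a=cr\le c(1+c)a_+=t(1+c)^2a_+\le4ta_+$. Multiply these inequalities over $k$ iterations, and use $a_k\le r_k\le1$.
\finpf

A large determinant does not by itself force long steps, because $g_k$ might avoid the large eigenvalues of $H_k$. The Krylov determinant $\Delta$ limits how long this can go on. Denote the geometric mean of the first $k$ step lengths by
\[
G_k=(r_0r_1\cdots r_{k-1})^{1/k}.
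\]

\begin{thm}\label{lower}
For every normalized start and every $k\ge1$,
\[
G_k~\ge~\tfrac14\,\eta^{1+n/k}\,2^{-k/(n+1)} .
\]
\end{thm}

\pf
Lemma \ref{lanczos} gives
\[
1~\ge~\Delta(H_k,g_k)~=~\Delta(H_0,g_0)\,T_k^{n-1}\prod_{j=0}^{k-1}\frac{T_j\det H_0}{r_j^n}.
\]
No entry $\beta_j$ exceeds one, so $\Delta(H_0,g_0)\ge\delta_0^{n-1}$. Using Proposition \ref{det}, we obtain
\[
1~\ge~(4^{-k}a_0\delta_0)^{n-1}\prod_{j=0}^{k-1}\frac{4^{-j}a_0\det H_0}{r_j^{n+1}},
\]
and hence $G_k^{k(n+1)}\ge\eta^{n(n-1)+nk}\,4^{-k(n-1)}\,2^{-k(k-1)}$. Taking roots completes the proof.
\finpf

\section{A matching upper bound}
To see that Theorem \ref{lower} has the right order, we first bound $G_k$ from above. Our potential is $\det(I+\tau H)$, in the tradition of Powell's trace and determinant argument \cite{Powell}. Xie \cite{Xie} uses the coefficients of the same polynomial to study BFGS with a line search.

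\begin{lem}\label{mean-upper}
For every normalized start and every $k\ge1$, we have $G_k\le\sqrt2\cdot11^{n/k}\,2^{-k/(2n)}$.
\end{lem}

\pf
Fix $\tau>0$. In the notation of Lemma \ref{block}, the number
\[
q=b^TE^{-1}b-\tau b^T(I+\tau E)^{-1}b
\]
is nonnegative. Taking Schur complements, and using $t\le\frac12$ and $\sigma\ge r$, we find
\[
\frac{\det(I+\tau H)}{\det(I+\tau H_+)}=\frac{1+\tau(\sigma+q)}{1+\tau(t\sigma+t^2q)}
\ge\frac{1+\tau(\sigma+q)}{1+\tau(\sigma+q)/2}\ge\frac{1+\tau r}{1+\tau r/2}.
\]
Consequently
\[
\sum_{j=0}^{k-1}\ln\frac{1+\tau r_j}{1+\tau r_j/2}~\le~\ln\det(I+\tau H_0)~\le~n\ln(1+\tau).
\]
Integrate against $d\tau/\tau$ over $(0,M]$, where $M=2^{k/n}$. Term $j$ on the left contributes
\[
\int_{Mr_j/2}^{Mr_j}\ln(1+u)\frac{du}{u}~\ge~\int_{Mr_j/2}^{Mr_j}\ln u\,\frac{du}{u}~=~\ln2\cdot\ln\frac{Mr_j}{\sqrt2}.
\]
On the right, use $\int_0^1\ln(1+\tau)\,d\tau/\tau=\pi^2/12$, and write $\ln(1+\tau)=\ln\tau+\ln(1+1/\tau)$ for $\tau>1$. The integral is then at most $n(\frac12\ln^2M+\pi^2/6)$. Dividing by $k\ln2$ yields
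\[
\ln G_k~\le~\frac{\ln2}{2}-\frac{k\ln2}{2n}+\frac nk\cdot\frac{\pi^2}{6\ln2},
\]
and $\pi^2/(6\ln2)<\ln11$.
\finpf

This estimate still permits occasional long steps. The entrywise monotonicity in Lemma \ref{lanczos} excludes them.

\begin{lem}\label{top}
For every normalized start and every $k\ge1$, we have $\lmax(H_k)\le4\eta^{-n/k}G_k$.
\end{lem}

\pf
Write $z_j=z(H_j,g_j)$. In the Lanczos basis of $(H_{j+1},g_{j+1})$, the vector $z_{j+1}$ is nonnegative and $0\le H_{j+1}\le H_j$ entrywise. For every integer $p\ge1$ we deduce
\[
\|H_{j+1}^pz_{j+1}\|~\le~\|H_j^pz_{j+1}\|~=~\frac{r_j}{t_j}\|H_j^{p-1}z_j\| .
\]
Chaining $k$ such inequalities and applying Proposition \ref{det} shows
\[
\|H_k^{k+n-1}z_k\|~\le~\frac{G_k^k}{T_k}\|H_0^{n-1}z_0\|~\le~\frac{(4G_k)^k}{a_0\delta_0}~\le~\frac{(4G_k)^k}{\eta^n}.
\]
Now let $v$ be a unit eigenvector of $H_k$ for the eigenvalue $\lambda=\lmax(H_k)$. Equation (\ref{components}) implies $|v^Tz_k|\ge\lambda^{1-n}$, so the left-hand side is at least $\lambda^k$.
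\finpf

Together, the two lemmas prove the following result.

\begin{thm}\label{upper}
For every normalized start and every $k\ge1$,
\[
\|s_k\|~\le~\lmax(H_k)~\le~6\,(11/\eta)^{n/k}\,2^{-k/(2n)} .
\]
\end{thm}

\begin{cor}\label{rate}
Every start of grade $m$ satisfies
\[
4^{-1/(m+1)}~\le~\limsup_{k\to\infty}\|s_k\|^{1/k}~\le~2^{-1/(2m)} .
\]
\end{cor}

\pf
When $m=1$ the limit is $\frac12$. Otherwise we may assume that $m=n$ and the start is normalized, so Theorem \ref{upper} gives the upper bound. If $\rho$ exceeds the $\limsup$, then $r_k\le C\rho^k$ for some constant $C$, so $G_k\le C\rho^{(k-1)/2}$. Theorem \ref{lower} then forces $\rho^{1/2}\ge2^{-1/(n+1)}$.
\finpf

Controlling the measure $\eta$ turns these rates into iteration counts.

\begin{cor}\label{count}
Consider a normalized start with $\eta\ge\frac1{16}$ and $a_0\ge\frac16$, and a tolerance $\epsilon=2^{-L}$ with $L\ge24$. Then the inequality $\|s_k\|>\epsilon\|s_0\|$ holds for at least $nL/10$ indices $k$, and fails for all $k\ge3nL$.
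\end{cor}

\pf
For $k=n\lceil L/4\rceil\ge6n$, Theorem \ref{lower} gives
\[
-\log_2G_k~\le~2+4\cdot\tfrac76+\tfrac L4+1~\le~\tfrac{7}{12}L .
\]
Suppose exactly $N$ of the first $k$ step lengths exceed $\epsilon$. None exceeds one, so $G_k^k\le\epsilon^{k-N}$, and hence $N\ge5k/12\ge nL/10$. Since $r_0\le1$, the first claim follows. For $k\ge3nL$, Theorem \ref{upper} gives $r_k\le6\cdot176^{1/72}\,\epsilon^{3/2}\le\epsilon/6\le\epsilon r_0$.
\finpf

\section{Spirals}\label{spirals}
We call a full pair $(H,g)$ a {\em spiral} with ratio $\rho$ if some orthogonal matrix $U$ satisfies
\[
H_+=\rho\,UHU^T,\qquad g_+=Ug .
\]
The algorithm commutes with scaling and with orthogonal transformations, so a spiral has step lengths $r_k=\rho^kr_0$. Self-similar BFGS runs appear in \cite{LO} for the planar norm with exact line searches, and in counterexamples such as \cite{Dai,Mascarenhas,Xie}. Here we need one in every dimension.

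A full pair is determined, up to an orthogonal transformation, by the rational function
\[
f(x)~=~g^T(I-xH)^{-1}g~=~\sum_i\frac{(v_i^Tg)^2}{1-\lambda_ix}.
\]
Let $\tilde f$ and $f_+$ be the corresponding functions for the pairs $(H,g_+)$ and $(H_+,g_+)$. We have a spiral exactly when $f_+(x)=f(\rho x)$. In this section we scale so that $r=1$. Then
\begin{align}
f(x)&=1+cx+x^2\tilde f(x),\label{shift}\\
\frac1{f_+(x)}&=\frac{t^2}{\tilde f(x)}+1-t^2-\frac{t(1-t)}{c}\,x.\label{kick}
\end{align}
The first equation follows by expanding $(I-xH)^{-1}$. The second follows from Lemma \ref{block}, using the formula $1/\tilde f(x)=1-\alpha x-x^2b^T(I-xE)^{-1}b$ and its analogue for $f_+$.

The difficulty is to solve these equations with $f$ having positive poles and positive weights $(v_i^Tg)^2$. We adapt Stieltjes' idea of locating the zeros of a polynomial by minimizing an energy \cite[Section 6.7]{Szego}.

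\begin{lem}\label{energy}
For each $\theta\in(0,1)$, set $\rho=\theta^{1/n}$. There exist polynomials $P$ and $Q$, of degrees $n$ and $n-1$ and depending continuously on $\theta$, with the following properties. They satisfy $P(0)=Q(0)=1$, their zeros are positive and strictly interlace, and
\[
P(x)\mbox{ divides }Q(x)-x^2Q(\rho x),\qquad Q(\rho x)\mbox{ divides }P(\rho x)-\theta^2P(x).
\]
\end{lem}

\pf
Write $\rho=e^{-2h}$. For $|d|>h$, define
\[
\varphi(d)=\ln\frac{\sinh\frac{d+h}2}{\sinh\frac{d-h}2},\qquad\mbox{so that}\qquad
\frac{1-e^{d+h}}{1-e^{d-h}}=e^{h+\varphi(d)} .
\]
The function $\varphi$ is odd. On $(h,\infty)$ it has negative derivative, decreasing from $+\infty$ to $h$, with a logarithmic singularity at the left endpoint. Hence $\Phi(d)=\int_h^d\varphi$ is continuous and strictly concave on $[h,\infty)$, and has linear growth. On the polyhedron
\[
\Omega=\big\{(\xi,\zeta)\in\R^n\times\R^{n-1}:~\xi_j+h\le\zeta_j\le\xi_{j+1}-h~~(1\le j<n)\big\},
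\]
consider the energy
\[
\sum_i\big(\xi_i^2-(n-1)h\xi_i\big)~+~3nh\sum_j\zeta_j~-~\sum_{i,j}\Phi(|\xi_i-\zeta_j|).
\]
Each difference $\xi_i-\zeta_j$ has constant sign on $\Omega$, so the energy is strictly convex, with positive-definite Hessian on the interior. It is coercive, since $|\zeta_j|\le\max_i|\xi_i|$. It therefore has a unique minimizer. This minimizer is interior, because the derivative from any boundary point toward an interior point is $-\infty$. Thus it satisfies
\begin{equation}\label{critical}
(n-1)h+\sum_j\varphi(\xi_i-\zeta_j)=2\xi_i,\qquad nh+\sum_i\varphi(\zeta_j-\xi_i)=4nh,
\end{equation}
and it depends continuously on $h$, by the implicit function theorem.

Now define
\[
P(x)=\prod_i(1-xe^{-\xi_i}),\qquad Q(x)=\prod_j(1-xe^{h-\zeta_j}).
\]
Their zeros strictly interlace. The first equation in (\ref{critical}) says $Q(x)/Q(\rho x)=x^2$ at each zero $x=e^{\xi_i}$ of $P(x)$. The second says $P(x)/P(\rho x)=\theta^{-2}$ at each zero $x=e^{\zeta_j+h}$ of $Q(\rho x)$.
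\finpf

\begin{thm}\label{spiral}
In every dimension $n\ge2$ there exists a spiral $(H,g)$ whose ratio satisfies $\frac13<\rho^n\le\frac12$, with $\|Hg\|=1$ and all eigenvalues of $H$ in the interval $[\frac13,20]$.
\end{thm}

\pf
Given $\theta$, take the polynomials from Lemma \ref{energy}, and denote the zeros of $P$ by $x_1<\cdots<x_n$. Then
\[
\frac{Q(x)}{P(x)}=\sum_i\frac{\omega_i}{1-x/x_i},\qquad\mbox{where}\quad\omega_i=\frac{Q(x_i)}{\prod_{l\ne i}(1-x_i/x_l)} .
\]
The weights $\omega_i$ sum to one, and are positive by interlacing. Hence $Q/P$ is the function $f$ for the full pair $H=\mbox{diag}(1/x_i)$ and $g=(\sqrt{\omega_i})$.

The first divisibility property reads $Q(x)-x^2Q(\rho x)=(1+\gamma x)P(x)$ for some scalar $\gamma$. Dividing by $P$ and comparing Taylor coefficients shows $g^THg=\gamma$ and $\|Hg\|=1$. Thus $r=1$, $\gamma=c$, and $\tilde f(x)=Q(\rho x)/P(x)$. The second property reads
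\[
P(\rho x)-\theta^2P(x)=(1-\theta^2-\kappa x)Q(\rho x)
\]
for some scalar $\kappa$. By the first property, the leading coefficient of $Q(\rho x)$ is $-c$ times that of $P(x)$. Since $\rho^n=\theta$, we deduce $\kappa=\theta(1-\theta)/c$, and so
\begin{equation}\label{functional}
\frac1{f(\rho x)}=\frac{\theta^2}{\tilde f(x)}+1-\theta^2-\frac{\theta(1-\theta)}{c}\,x .
\end{equation}
By (\ref{kick}), we have a spiral provided that $\theta$ equals $t=c/(1+c)$.

The number $t$ depends continuously on $\theta$, and $t\le\theta$ when $\theta=\frac12$. Comparing the coefficients of $x$ in (\ref{functional}), and using $\alpha\ge\sigma=1/c$, gives
\[
\rho c=\theta^2\alpha+\theta(1-\theta)/c\ge\theta/c ,
\]
so $c^2\ge\theta$. When $\theta=\frac13$ we therefore have $c>\frac12$, and hence $t>\theta$. The intermediate value theorem provides $\theta\in(\frac13,\frac12]$ with $t=\theta$.

It remains to bound the eigenvalues $1/x_i$. At $x=x_n/\rho$, the left-hand side of (\ref{functional}) vanishes, while $\tilde f(x)<0$. Since $t/c=1-t$, we obtain $(1-t)^2x<1-t^2$, whence $x_n<x<3$. Next, on the interval $[0,x_1)$ both $f$ and $\tilde f$ increase from $1$ to $+\infty$. Choose $x$ there with $\tilde f(x)=2$. Then
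\[
\frac1{1+cx+2x^2}=\frac1{f(x)}\le\frac1{f(\rho x)}\le1-\frac{t^2}2\le\frac{17}{18}.
\]
Hence $x+2x^2\ge\frac1{17}$, which implies $x_1>x>\frac1{20}$.
\finpf

Along this spiral, the first step no longer than $\epsilon\|s_0\|$ occurs after at least $n\log_3\frac1\epsilon$ iterations, for every $\epsilon\in(0,1)$. In high dimensions we can identify the constant exactly.

\begin{thm}
As $n\to\infty$, the ratios $\rho_n$ of the spirals constructed above satisfy
\[
\rho_n^{\,n}~\to~\frac{c_*}{1+c_*}=0.432\ldots,
\]
where $c_*=0.760\ldots$ is the unique positive solution of $4c^3=1+c$.
\end{thm}

\pf
Since $\rho_n^n=t$, it suffices to identify any limit point $c\in[\frac12,1]$ of the cosines $g^Tg_+$. The functions $\tilde f$ are analytic and locally uniformly bounded on the domain $D={\bf C}\setminus[\frac1{20},3]$. Along a further subsequence, they converge locally uniformly to an analytic function $F$. Since $\rho_n\to1$, clearing denominators in (\ref{functional}) and using (\ref{shift}) gives
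\[
(1+cx+x^2F)\big(c^2+(1+2c-x)F\big)=(1+c)^2F\qquad\mbox{on }D.
\]
This quadratic equation has an analytic solution, so its discriminant is the square of an analytic function on $D$. With $X=c^2x^2$, $Y=(1+cx)(1+2c-x)$ and $Z=(1+c)^2$, the discriminant is
\[
(X+Y-Z)^2-4XY~=~(X+Z-Y)^2-4XZ~=~S(x)\big(S(x)-4c(1+c)x\big),
\]
where
\[
S(x)=c^2+(1+c)x+c(1+c)x^2 .
\]
The quadratic $S$ has no zeros in $[0,\infty)$. Its zeros therefore lie in $D$, and are not zeros of the second factor. They must then have even multiplicity, so $(1+c)^2=4c^3(1+c)$.
\finpf

For fixed $\epsilon$, the iteration count along these spirals is thus asymptotic to $1.19\ldots\times n\ln\frac1\epsilon$. For $\epsilon=10^{-8}$, that is about $22n$.

\section{The first short step}
We return to general normalized starts, and ask how soon a single short step can occur. We will show that it must wait until the Krylov subspaces of the start contain very accurate solutions of the systems $(I-\mu H_0)x=g_0$, for $0<\mu<1$.

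The idea is to carry such a solution along the run. Fix $\mu\in(0,1)$ and write $R_k=(I-\mu H_k)^{-1}$, noting the identity
\begin{equation}\label{resolvent}
R_kg_k-g_k~=~\mu H_kR_kg_k~=~\mu r_kR_kg_{k+1}.
\end{equation}
As in Lemma \ref{block}, we write $\alpha_k=g_{k+1}^TH_kg_{k+1}$.

\begin{lem}\label{transport}
For a normalized start, there exist vectors $\psi_k=\gamma_kR_kg_{k+1}$, with $\gamma_k>0$ and $\psi_0=R_0g_0-g_0$, such that each difference $\psi_{k+1}-\psi_k$ is a multiple of $g_{k+1}$. The numbers $w_k=g_{k+1}^T\psi_k$ satisfy $\sqrt{1-\mu}\,\|\psi_k\|\le w_k\le\|\psi_0\|$ and, for $k\ge1$,
\begin{equation}\label{three-term}
(1-\alpha_k)w_k~\le~\frac{r_k}{t_{k-1}}w_{k-1}+\frac{r_{k+1}}{t_k}w_{k+1}.
\end{equation}
\end{lem}

\pf
The eigenvalues of $R_k$ lie between $1$ and $1/(1-\mu)$. Hence every unit vector $u$ satisfies $(1-\mu)\|R_ku\|^2\le u^TR_ku\le(u^TR_ku)^2$, which gives the lower bound on $w_k$ for any choice of $\gamma_k>0$.

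By (\ref{resolvent}), we can take $\gamma_0=\mu r_0$. Given $\psi_k$, use the coordinates of Lemma \ref{block} at iteration $k$, and set $d=\mu(I-\mu E)^{-1}b$, so that $b^Td\ge0$. Then
\[
(I-\mu H_k)\begin{bmatrix}1\\ d\end{bmatrix}=\begin{bmatrix}1-\nu\\ 0\end{bmatrix},\qquad
(I-\mu H_{k+1})\begin{bmatrix}1\\ t_kd\end{bmatrix}=\begin{bmatrix}1-\nu_+\\ 0\end{bmatrix},
\]
where $\nu=\mu(\alpha_k+b^Td)$ and $\nu_+=\mu(a_{k+1}+t_k^2b^Td)$. Positive definiteness implies $\nu<1$, and (\ref{corner}) implies $0<\nu_+\le t_k\nu$. The first equation shows
\[
\psi_k=w_k\begin{bmatrix}1\\ d\end{bmatrix},\qquad\gamma_k=(1-\nu)w_k .
\]
Using the second equation, define
\[
\psi_{k+1}~=~w_k\begin{bmatrix}\nu_+/t_k\\ d\end{bmatrix}~=~\frac{(1-\nu_+)w_k}{t_k}\big(R_{k+1}g_{k+1}-g_{k+1}\big).
\]
By (\ref{resolvent}), this vector has the required form, with
\begin{equation}\label{gamma}
0<\gamma_{k+1}\le r_{k+1}w_k/t_k .
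\end{equation}
It differs from $\psi_k$ only in having a smaller positive first coordinate. Hence the norms $\|\psi_k\|$ decrease, giving the upper bound on $w_k$.

Finally, the vector $r_{k+1}g_{k+2}=H_{k+1}g_{k+1}$ has blocks $a_{k+1}$ and $t_kb$, so $r_{k+1}w_{k+1}\ge t_kw_kb^Td$. Consequently
\[
(1-\alpha_k)w_k~\le~(1-\mu\alpha_k)w_k~=~\gamma_k+\mu w_kb^Td~\le~\gamma_k+\frac{r_{k+1}}{t_k}w_{k+1}.
\]
Inequality (\ref{gamma}), at the previous iteration, now gives (\ref{three-term}).
\finpf

By (\ref{corner}), one iteration can at most halve the step length. A very short step is therefore preceded by many short ones, and the effect of inequality (\ref{three-term}) compounds across them.

\begin{thm}\label{first}
Consider a normalized start and an integer $p\ge1$, and suppose $\|s_k\|\le2^{-6p-4}\|s_0\|$. Then, for every $\mu\in(0,1)$, the vector $x=(I-\mu H_0)^{-1}g_0$ satisfies
\[
\dist\big(x,\K_k(H_0,g_0)\big)~\le~\frac{2^{-3p^2}}{\sqrt{1-\mu}}\,\|x\| .
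\]
\end{thm}

\pf
Set $\epsilon=2^{-6p-4}r_0\le2^{-6p-4}$. We may assume that $k$ is the first index with $r_k\le\epsilon$. By (\ref{corner}) we have $r_{k-i}\le2^i\epsilon$ for $0\le i\le k$, and in particular $k\ge6p+4$. For $0\le i\le2p$, the minimality of $k$ gives
\[
\epsilon<r_{k-i-1}\le2c_{k-i}r_{k-i}\le2^{i+1}\epsilon\,c_{k-i},
\qquad\mbox{so}\qquad\frac1{t_{k-i}}=1+\frac1{c_{k-i}}\le2^{i+2}.
\]
Now consider $j=k-i$ with $1\le i\le2p-1$. Using (\ref{corner}) again,
\[
\alpha_j\le\frac{r_{j+1}}{t_j^2}\le2^{3i+3}\epsilon\le\frac1{16},\qquad
\frac{r_j}{t_{j-1}}+\frac{r_{j+1}}{t_j}\le10\cdot4^i\epsilon .
\]
Inequality (\ref{three-term}) therefore implies $w_j\le4^{i-3p}\max\{w_{j-1},w_{j+1}\}$. Hence the quantities $W_l=\max\{w_{k-i}:|i-p|\le l\}$ satisfy $W_l\le4^{l-2p}W_{l+1}$ for $0\le l<p$. Multiplying, we obtain
\[
w_{k-p}=W_0\le2^{-3p^2}W_p\le2^{-3p^2}\|\psi_0\|\le2^{-3p^2}\|x\| ,
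\]
where the last inequality holds because $\psi_0=\mu H_0x$.

The vector $x-\psi_{k-p}=g_0+\psi_0-\psi_{k-p}$ is a linear combination of $g_0,\ldots,g_{k-p}$, so it lies in $\K_k(H_0,g_0)$, by (\ref{span}). The distance in question is thus at most $\|\psi_{k-p}\|\le w_{k-p}/\sqrt{1-\mu}$.
\finpf

\section{Random starts}\label{random-starts}
Let $g_0$ be uniformly distributed on the unit sphere, and choose $H_0$ independently in one of two ways.
\begin{itemize}
\item In the {\em Wishart model}, $H_0=XX^T$, where the $n$-by-$n$ matrix $X$ has independent standard normal entries.
\item In the {\em uniform model}, $H_0$ is uniformly distributed over the symmetric matrices satisfying $0\prec H\prec I$.
\end{itemize}
Both starts are full almost surely. We say that an event holds {\em with high probability} if its probability tends to one as $n\to\infty$.

For the uniform model we need the following case of Selberg's integral \cite{FW}. For $u\ge0$,
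\[
\int_{[0,1]^n}\prod_i\lambda_i^u\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda~=~
\prod_{j=0}^{n-1}\frac{\Gamma(u+1+\frac j2)\,\Gamma(1+\frac j2)\,\Gamma(\frac{j+3}2)}{\Gamma(u+\frac{n+j+3}2)\,\Gamma(\frac32)} .
\]

\begin{lem}\label{uniform}
In the uniform model, with high probability, the eigenvalues of $H_0$ lie in $[n^{-3},1-n^{-3}]$, and
\[
\det(I-H_0)\le n^24^{-n},\qquad\delta(H_0,g_0)\ge n^{-4}4^{-n},\qquad\det H_0\ge n^{-7}4^{-n}.
\]
\end{lem}

\pf
By scaling, the event $\lmax(H_0)\le\lambda$ has probability $\lambda^{n(n+1)/2}$ for $\lambda\in[0,1]$. Since $H_0$ and $I-H_0$ have the same distribution, the eigenvalue bounds follow.

The unordered eigenvalues have density $Z_n^{-1}\prod_{i<j}|\lambda_i-\lambda_j|$ on $[0,1]^n$, for a constant $Z_n$. Selberg's formula, with $u=1$ and $u=0$, shows that $\det H_0$, and hence also $\det(I-H_0)$, has mean
\[
M_n=\prod_{j=0}^{n-1}\frac{j+2}{n+j+3}=(n+2)\binom{2n+2}{n+1}^{-1}=O(n^{3/2}4^{-n}).
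\]
Markov's inequality gives the first estimate.

Scaling out the largest variable in the integral defining $Z_n$ shows $Z_n=\frac2{n+1}M_{n-1}Z_{n-1}$. Hence the sum $\sum_i\prod_{l\ne i}|\lambda_i-\lambda_l|^{-1}$ has mean
\[
\frac{nZ_{n-1}}{Z_n}=\frac n2\binom{2n}{n}\le n4^n ,
\]
so it is at most $n^24^n$ with high probability. For each eigenvector $v_i$, the event $|v_i^Tg_0|<n^{-2}$ has probability $O(n^{-3/2})$, so with high probability none of these events occurs. Equation (\ref{components}) then gives $1/\delta=\|z\|\le n^44^n$, which is the second estimate.

Finally, in the Lanczos basis, Cramer's rule shows that the $(n,1)$ entry of $H_0^{-1}$ has absolute value $\delta/\det H_0$. This value is at most $\|H_0^{-1}\|\le n^3$, giving the third estimate.
\finpf

\begin{thm}\label{random}
In either model, with high probability, the following holds simultaneously for all $\epsilon\in(0,2^{-24}]$. At least $\frac1{10}n\log_2\frac1\epsilon$ of the steps are longer than $\epsilon\|s_0\|$, and $\|s_k\|\le\epsilon\|s_0\|$ for all $k\ge3n\log_2\frac1\epsilon$.
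\end{thm}

\pf
We verify the hypotheses of Corollary \ref{count}, after dividing $H_0$ by $\lmax(H_0)$.

In the uniform model this normalization only increases $a_0$, $\delta_0$ and $\det H_0$, so we may bound them beforehand. By Lemma \ref{uniform}, with high probability $\frac1n\mbox{trace}\,H_0\ge(\det H_0)^{1/n}\ge\frac15$. Given $H_0$, the variable $g_0^TH_0g_0$ has mean $\frac1n\mbox{trace}\,H_0$ and variance at most $2/n$. Thus $a_0\ge\frac16$ with high probability, and the lemma then gives $\eta\ge\frac15$.

In the Wishart model, orthogonal invariance lets us take $g_0$ to be the first coordinate vector. Householder bidiagonalization \cite{Silverstein,DE} then shows that, in the Lanczos basis, $H_0=BB^T$ for a lower bidiagonal matrix $B$ with independent chi-distributed entries. The degrees of freedom are $n,\ldots,1$ on the diagonal and $n-1,\ldots,1$ below it. Before normalization, therefore,
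\[
a_0=B_{11}^2,\qquad\det H_0=\prod_{i\le n}B_{ii}^2,\qquad\delta_0=\prod_{i<n}B_{ii}B_{i+1,i}.
\]
The logarithm of a chi-squared variable with $j$ degrees of freedom has mean $\ln j+O(1/j)$ and variance $O(1/j)$. By Chebyshev's inequality, both $\ln\det H_0$ and $\ln\delta_0$ equal $\ln n!+O(\ln n)$ with high probability. Moreover, $a_0/n\to1$ and $\lmax(H_0)/n\to4$ in probability \cite{Geman}. After normalization, then, $a_0\to\frac14$ and $\eta\to\frac1{4e}>\frac1{16}$ in probability.
\finpf

For the uniform model we can also control the first short step.

\begin{thm}\label{first-random}
In the uniform model, with high probability,
\[
\|s_k\|~>~2^{-12\sqrt{\log_2n}-10}\,\|s_0\|\qquad\mbox{for all }k<n.
\]
\end{thm}

\pf
Assume the conclusions of Lemma \ref{uniform}, and set $p=\lceil2\sqrt{\log_2n}\,\rceil$. We apply Theorem \ref{first} to the normalized matrix $H_0/\mu$, where $\mu=\lmax(H_0)$. Thus $x=(I-H_0)^{-1}g_0$, and $\|x\|\le1/(1-\mu)\le n^3$. The distance from $x$ to $\K_{n-1}(H_0,g_0)$ is the absolute value of its last Lanczos coordinate. By Cramer's rule, this equals
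\[
\frac{\delta(H_0,g_0)}{\det(I-H_0)}~\ge~n^{-6}.
\]
If some $k<n$ satisfied $\|s_k\|\le2^{-6p-4}\|s_0\|$, the same distance would be at most $2^{-3p^2}n^{9/2}\le n^{-15/2}$, a contradiction. Since $6p+4\le12\sqrt{\log_2n}+10$, the proof is complete.
\finpf

The tolerance here is $n^{-o(1)}$. In the uniform model, therefore, the mean number of iterations until $\|s_k\|\le\epsilon\|s_0\|$ first holds admits no bound of the form $Cn^\theta\epsilon^{-C}$ with constants $C$ and $\theta<1$. In particular, it is not $O(n^{1/\sqrt2}\log\frac1\epsilon)$ uniformly in $n$ and $\epsilon$.

\section{Conclusion}
On the unit ball, BFGS updating without a line search always drives the step to zero at a linear rate. For almost every start, however, the logarithm of that rate has exact order $1/n$. In two natural random models, the number of iterations needed to keep the step below a small tolerance grows linearly with the dimension.

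Two gaps remain. We do not know whether typical runs approach a spiral, which would determine the constant in the rate. We also do not know whether the first short step takes order $n$ iterations at a fixed tolerance in either random model, or whether Theorem \ref{first-random} extends to Wishart matrices.

\end{document}
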